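# A Short Analysis of Accelerated Parameter-Free Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Kreisler, Ivgi, Hinder and Carmon, which shows that their method U-DoG is nearly optimal for smooth and for Lipschitz stochastic convex optimization. The algorithm and its step sizes are unchanged. A single inequality controls the distance to the optimum, the optimality gap and the sum of squared steps, so no separate regret analysis is needed. The only probabilistic result we cite is Ville's inequality. The proof also lowers some logarithmic factors and shows that the step sizes need not depend on the iteration budget.

## 1 Introduction

Suppose we wish to minimize a convex function from noisy gradients without knowing its smoothness, the true noise level, or the distance $d_0$ to a minimizer. Kreisler et al. [10] showed that acceleration is still possible. Their method, U-DoG, takes a crude lower bound on $d_0$ and a crude upper bound on the noise. With high probability it attains the optimal rate, up to logarithmic factors and a low-order term.

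Their proof consists of two analyses. One shows that the iterates stay near the optimum. The other bounds a differently weighted regret to obtain the rate. Each has its own martingale, and together they draw on sixteen lemmas.

**Our contribution.** We prove their main theorem [10, Theorem 2] in full and show that the second analysis is unnecessary. The stability argument discards two nonnegative terms, and we keep them. The first bounds the optimality gap by the step size denominator. The second, the sum of squared steps, bounds the gradient differences inside that denominator. What remains is one scalar inequality.

The probabilistic part also shrinks. The step sizes impose a deterministic bound on the sum of squares governing the remaining regret martingale. An exponential supermartingale with a fixed parameter therefore suffices. Table 1 compares the two proofs.

| | Kreisler et al. [10] | This paper |
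|---|---|---|
| Optimality gap | second regret analysis (Propositions 1 and 3, Lemma 8) | a term of the stability inequality |
| Use of smoothness | cancellation within the regret (Lemmas 14 and 15) | bounded sum of squared steps |
| Largest gradient in the step size | induction on the gap (Lemma 2) | one scalar inequality |
| Concentration | cited iterated-logarithm bound (Lemma 7) | one supermartingale, proved here |
| Failure probability | $5\delta$ | $\delta$ |
| Step sizes need the budget $T$ | yes | no |

*Table 1: The two proofs. Numbers in the middle column refer to [10].*

### 1.1 Related work

**Distance adaptation.** U-DoG estimates $d_0$ by the distance traveled, following Carmon and Hinder [2] and DoG [7]. From [7, 10] we borrow the induction for stability, the integrable logarithmic damping, summation by parts against increasing weights, and the choice of output index. We prove each in the form we need. Ren, Xu and Deng [11] derive both boundedness and a rate from one inequality for a deterministic method, whose denominator is controlled by line search. Their stochastic result assumes a bounded domain.

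**Acceleration and optimism.** The iteration comes from UniXGrad [9], and our convexity step is the anytime online-to-batch conversion of [4, 9]. In learning in games, nonnegative regret of an optimistic method is known to bound the sum of squared steps; see Anagnostides et al. [1]. We apply that principle to the U-DoG denominator.

**Other stochastic methods.** Zhao et al. [13] obtain parameter-free acceleration by grid search, using a function value oracle and incurring a selection error. Ji and Lan [8] analyze a stochastic auto-conditioned fast gradient method. These results concern different algorithms and guarantees. We know of no earlier proof of the U-DoG theorem besides the original.

## 2 Preliminaries and algorithmic framework

**Notation.** Norms are Euclidean, $\log_+ z=1+\log z$, and $O(\cdot)$ hides only absolute constants. Empty sums are zero.

**Assumption 1 (made throughout).** The function $f:\mathbb R^n\to\mathbb R$ is convex, $L$-Lipschitz and $\beta$-smooth, where $L$ or $\beta$ may be infinite. It has a minimizer $x_\star$. Each oracle call returns a fresh sample $\mathcal G(x)$ with mean $\nabla f(x)$, which denotes a subgradient if $f$ is not smooth. The input $r_\epsilon$ satisfies $0<r_\epsilon\le d_0:=\|x_0-x_\star\|$.

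The condition on $r_\epsilon$ enters Theorem 2 of [10] through Proposition 4 there. We put
$$
F=f(x_0)-f(x_\star),\qquad U=\min\{\beta d_0^2,Ld_0\},\qquad \Lambda=\log_+\Big(1+\frac{TU}{F}\Big).
$$
Note that $F\le d_0\|\nabla f(x_0)\|\le U$. If $F=0$, we set $\Lambda=\infty$, and only our stability claims have content.

**Algorithm 1 (U-DoG [10]).** Set $y_0=x_0$. For $t=0,1,\dots$, let
$$
\bar r_t=\max_{k\le t}\max\{\|x_k-x_0\|,\|y_k-x_0\|,r_\epsilon\},\qquad
\omega_t=\sum_{k\le t}\bar r_k,\qquad \alpha_t=\frac{\omega_t}{\bar r_t},\qquad W_t=\sum_{k\le t}\omega_k,
$$
and compute
$$
\begin{aligned}
\hat z_t&=\frac{W_{t-1}\hat x_{t-1}+\omega_ty_t}{W_t}, & m_t&\sim\mathcal G(\hat z_t), & x_{t+1}&=y_t-\alpha_t\eta_{x,t}m_t,\\
\hat x_t&=\frac{W_{t-1}\hat x_{t-1}+\omega_tx_{t+1}}{W_t}, & g_t&\sim\mathcal G(\hat x_t), & y_{t+1}&=y_t-\alpha_t\eta_{y,t}g_t.
\end{aligned}
$$
After $T$ iterations, the output is $\hat x_\tau$ for $\tau\in\arg\max_{t<T}\omega_t/\bar r_{t+1}$.

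We write $d_t=\|y_t-x_\star\|$ and $\Delta_t=f(\hat x_t)-f(x_\star)$. The gradient errors are $\xi_t=g_t-\nabla f(\hat x_t)$ and $\zeta_t=m_t-\nabla f(\hat z_t)$.

**Step sizes.** Let
$$
q_t=\alpha_t^2\|g_t-m_t\|^2,\qquad Q_t=\sum_{k\le t}q_k,\qquad M_t=\max_{k\le t}\alpha_k^2\|m_k\|^2.
$$
The step sizes in both theorems of [10] have the form
$$
\eta_{x,t}=\frac{\bar r_t}{\gamma_t(S_{x,t})},\qquad \eta_{y,t}=\frac{\bar r_t}{\gamma_t(S_{y,t})},\qquad
\gamma_t(z)=K\ell(z)^2\sqrt{\max\{z,M_t\}},\qquad \ell(z)=\log_+\frac zs. \tag{1}
$$
We call them *admissible* if $K\ge12$ and
$$
0<s\le S_{x,0}\le S_{y,0}\le S_{x,1}\le S_{y,1}\le\cdots,\qquad S_{y,t}\ge s+Q_t\ \text{ for all }t.
$$
The denominator $\Gamma_t:=\gamma_t(S_{y,t})$ is then nondecreasing. We always assume $s>0$, since (1) is otherwise undefined.

## 3 Pathwise analysis and the noiseless case

The three propositions of this section hold on every sample path. Their proofs are in Appendix A.

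### 3.1 General potential bound

Noise enters the potential bound through the sum
$$
N_t=\sum_{k\le t}\frac{\omega_k}{\Gamma_k}\langle \xi_k,\,x_\star-x_{k+1}\rangle .
$$

**Proposition 1.** *For admissible step sizes and every $t\ge0$,*
$$
d_{t+1}^2+\frac{2W_t\Delta_t}{\Gamma_t}+\sum_{k\le t}\|x_{k+1}-y_k\|^2\;\le\;d_0^2+\frac{\bar r_t^2}{9}+2N_t. \tag{2}
$$

The stability proof in [10] uses an inequality of this kind with only $d_{t+1}^2$ on the left. The other two terms will give us the rate.

### 3.2 Iterate stability

Set $\rho_t=\bar r_t(d_0+2\bar r_t)$. When $N_t$ is a small fraction of $\rho_t$, each term on the left of (2) yields one conclusion.

**Proposition 2.** *Suppose the step sizes are admissible and $N_t\le\rho_t/50$ for all $t$. Then for all $t$:*

1. *the points $x_t,y_t,\hat x_t,\hat z_t$ lie within distance $2d_0$ of $x_\star$, and $\bar r_t\le3d_0$;*
2. *$\alpha_t^2\Delta_t\le3d_0\Gamma_t$;*
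3. *$\sum_{k\le t}\|x_{k+1}-y_k\|^2\le3d_0^2$.*

### 3.3 Rate of convergence

By part 2, it remains to bound $\Gamma_{T-1}$, which involves gradient differences and the largest weighted gradient. Smoothness bounds the former through part 3 and the latter through part 2. Define
$$
h_t=\alpha_t\|\nabla f(\hat x_t)-\nabla f(\hat z_t)\|,\qquad B=\min\{\beta d_0,LT^{3/2}\}.
$$

**Proposition 3.** *Under the hypotheses of Proposition 2, we have $\sum_{t<T}h_t^2\le12B^2$. Moreover, with $S=S_{y,T-1}$, $c=K\ell(S)^2$ and $\nu=\max_{t<T}\alpha_t\|\zeta_t\|$,*
$$
\Delta_\tau\le\frac{192\,d_0\log_+^2(d_0/r_\epsilon)}{T^2}\Big(2c(\sqrt S+\nu)+\min\{7c^2\beta d_0,\;cLT\}\Big). \tag{3}
$$

For exact gradients, [10] chooses
$$
K=12,\qquad s=\|m_0\|^2,\qquad S_{x,t}=s+Q_{t-1},\qquad S_{y,t}=s+Q_t. \tag{4}
$$
Here $N_t=\nu=0$, and we recover [10, Theorem 1].

**Theorem 1.** *With exact gradients and the choice (4), we have $d_t\le2d_0$ and $\bar r_t\le3d_0$ for all $t$, and*
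$$
\Delta_\tau=O\left(\log_+^2\Big(\frac{d_0}{r_\epsilon}\Big)\min\Big\{\frac{\Lambda^4\beta d_0^2}{T^2},\frac{\Lambda^2Ld_0}{\sqrt T}\Big\}\right).
$$

## 4 Analysis in the stochastic case

We now verify the hypotheses of Proposition 2 with high probability. The proofs are in Appendix B.

### 4.1 Analysis with bounded noise

**Assumption 2.** A known function $\mathfrak b$ satisfies $\|\mathcal G(x)-\nabla f(x)\|\le\mathfrak b(x)$ almost surely, for every $x$.

Define
$$
\bar{\mathfrak b}_t=\max\{\mathfrak b(x_0),\mathfrak b(\hat x_0),\dots,\mathfrak b(\hat x_t)\},\qquad
\mathfrak b_\star=\sup_{\|x-x_\star\|\le2d_0}\mathfrak b(x),\qquad
V_t=\frac1{t+1}\sum_{k\le t}\big(\|\xi_k\|^2+\|\zeta_k\|^2\big).
$$
As in [10], $\mathfrak b_\star$ is taken to be finite.

To choose $\eta_{y,t}$ without looking at $g_t$, U-DoG first draws an extra sample $\tilde g_t\sim\mathcal G(\hat x_t)$. Let $\tilde\xi_t=\tilde g_t-\nabla f(\hat x_t)$ and
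$$
\tilde q_t=2\alpha_t^2\|\tilde g_t-m_t\|^2,\qquad \bar Q_t=\sum_{k\le t}\max\{q_k,\tilde q_k\},\qquad p_t=8(t+1)^2\bar{\mathfrak b}_t^2,\qquad p_{-1}=0.
$$
The stochastic step sizes are (1) with
$$
K=400\theta,\qquad S_{x,t}=s+p_{t-1}+\bar Q_{t-1},\qquad S_{y,t}=s+p_t+\tilde q_t+\bar Q_{t-1}. \tag{5}
$$

The choices in [10] are $\theta=\theta_{T,\delta}:=\log(60\log(6T)/\delta)$ and $s=\|m_0\|^2+p_0$. The latter is an implicit equation, because $p_0$ involves $\hat x_0$, which depends on $s$. We allow any $s$ that is determined by $m_0$ and satisfies
$$
\|m_0\|^2+8\mathfrak b(x_0)^2\le s\le\|m_0\|^2+p_0. \tag{6}
$$
This covers the original choice, as well as the explicit one at the left end.

**Proposition 4.** *Under Assumption 2, for $\theta\ge1$, the step sizes (5) are admissible. With probability at least $1-3e^{-\theta}$, for all $t\ge0$,*
$$
N_t\le\frac{\rho_t}{50}\qquad\text{and}\qquad
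\sum_{k\le t}\min\{\|\tilde\xi_k\|^2,\mathfrak b_\star^2\}\le3\sum_{k\le t}\|\xi_k\|^2+4\theta\mathfrak b_\star^2. \tag{7}
$$

The second inequality is needed only because $V_t$ does not include the extra samples. We can now state the main result.

**Theorem 2.** *Let Assumption 2 hold, let $\delta\in(0,1)$, and run U-DoG with (5) and (6) for some $\theta\ge\log(3/\delta)$. With probability at least $1-\delta$, we have $d_t\le2d_0$ and $\bar r_t\le3d_0$ for all $t$. On the same event, for every $T\ge1$ and with $C=\theta\Lambda^2$,*
$$
f(\hat x_\tau)-f(x_\star)=O\left(\log_+^2\Big(\frac{d_0}{r_\epsilon}\Big)\left[\min\Big\{\frac{C^2\beta d_0^2}{T^2},\frac{CLd_0}{\sqrt T}\Big\}+\frac{Cd_0\sqrt{V_{T-1}}}{\sqrt T}+\frac{C\sqrt\theta\,d_0\mathfrak b_\star}{T}\right]\right). \tag{8}
$$

### 4.2 Discussion: is this the full theorem?

Theorem 2 of [10] takes $\delta<1/5$ and $\theta=\theta_{T,\delta}$. It asserts that, with probability at least $1-5\delta$, we have $\max_{t\le T}d_t\le2d_0$, $\bar r_T\le4d_0$, and
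$$
f(\hat x_\tau)-f(x_\star)=O\left(c_{\delta,r_\epsilon,T}\left[\min\Big\{\frac{\beta d_0^2}{T^2},\frac{Ld_0}{\sqrt T}\Big\}+\frac{d_0\sqrt{V_T}}{\sqrt T}+\frac{d_0\mathfrak b_\star}{T}\right]\right),
$$
where
$$
c_{\delta,r_\epsilon,T}=\log^2\Big(\frac{\log_+T}{\delta}\Big)\,\log_+^4\Big(1+T\,\frac{\mathfrak b_\star+U}{F}\Big)\,\log_+^2\Big(\frac{d_0}{r_\epsilon}\Big).
$$
This follows from our Theorem 2. Indeed, $\theta_{T,\delta}$ is at least $\log(3/\delta)$ and is $O(\log(\log_+(T)/\delta))$. Also $V_{T-1}\le2V_T$, and both $C$ and $C\sqrt\theta$ are at most $C^2=\theta^2\Lambda^4$.

The bound (8) is slightly stronger in three ways:

1. Only the smooth term carries the factor $C^2$.
2. The noise bound $\mathfrak b_\star$ does not appear inside a logarithm.
3. With $\theta=\log(3/\delta)$, a single run satisfies the bound for every $T$.

## References

[1] I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On last-iterate convergence beyond zero-sum games. ICML, 2022. arXiv:2203.12056.

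[2] Y. Carmon and O. Hinder. Making SGD parameter-free. COLT, 2022. arXiv:2205.02160.

[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[4] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[5] X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability* 20(1):1–22, 2015.

[6] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49(2):1055–1080, 2021.

[7] M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. ICML, 2023. arXiv:2302.12022.

[8] Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

[9] A. Kavis, K. Y. Levy, F. Bach and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. NeurIPS, 2019.

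[10] I. Kreisler, M. Ivgi, O. Hinder and Y. Carmon. Accelerated parameter-free stochastic optimization. COLT, 2024. arXiv:2404.00666. Statement numbers refer to the arXiv version.

[11] Y. Ren, H. Xu and Q. Deng. Accelerated distance-adaptive methods for Hölder smooth and convex optimization. arXiv:2510.22135, 2025.

[12] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[13] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang and P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

## A Proofs for Section 3

We use the elementary bounds of Lemma 1 in Appendix C. Since $\ell'(z)=1/z$ and $\ell(s)=1$, we also have
$$
\int_s^\infty\frac{dz}{z\,\ell(z)^2}=1. \tag{9}
$$

### A.1 Proof of Proposition 1

Convexity and the identity $W_k\hat x_k-W_{k-1}\hat x_{k-1}=\omega_kx_{k+1}$ give
$$
W_k\Delta_k-W_{k-1}\Delta_{k-1}
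=W_{k-1}\big(f(\hat x_k)-f(\hat x_{k-1})\big)+\omega_k\big(f(\hat x_k)-f(x_\star)\big)
\le\omega_k\langle\nabla f(\hat x_k),x_{k+1}-x_\star\rangle .
$$
Since $\omega_kg_k/\Gamma_k=y_k-y_{k+1}$, expanding the squares gives
$$
\frac{2\omega_k}{\Gamma_k}\langle g_k,x_{k+1}-x_\star\rangle=d_k^2-d_{k+1}^2+\|x_{k+1}-y_{k+1}\|^2-\|x_{k+1}-y_k\|^2 .
$$
Multiply the first display by $2/\Gamma_k$, substitute $\nabla f(\hat x_k)=g_k-\xi_k$, and sum over $k\le t$. The resulting left side is at least $2W_t\Delta_t/\Gamma_t$, because $\Delta_k\ge0$ and $\Gamma_k$ is nondecreasing. This proves (2) with $\sum_{k\le t}\|x_{k+1}-y_{k+1}\|^2$ in place of $\bar r_t^2/9$.

To bound that sum, write
$$
x_{k+1}-y_{k+1}=\frac{\omega_k(g_k-m_k)}{\Gamma_k}-\omega_km_k\int_{S_{x,k}}^{S_{y,k}}\frac{\gamma_k'(z)}{\gamma_k(z)^2}\,dz .
$$
For $z\ge s$ with $z\ne M_k$, definition (1) gives
$$
\frac{\omega_k\|m_k\|}{\gamma_k(z)}\le\frac{\bar r_k}{K\ell(z)^2},\qquad
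0\le\frac{\gamma_k'(z)}{\gamma_k(z)}\le\frac2{z\ell(z)}+\frac1{2z}\le\frac5{2z}.
$$
Hence
$$
\frac{\|x_{k+1}-y_{k+1}\|}{\bar r_k}\le\frac{\sqrt{q_k}}{\Gamma_k}+\frac5{2K}\int_{S_{x,k}}^{S_{y,k}}\frac{dz}{z\ell(z)^2}.
$$
As a sequence in $k$, the first term has Euclidean norm at most $1/K$ by Lemma 1(c). The intervals of integration have disjoint interiors. By (9), the second term therefore has sum, and hence Euclidean norm, at most $5/(2K)$. Thus
$$
\sum_{k\le t}\|x_{k+1}-y_{k+1}\|^2\le\Big(\frac{7\bar r_t}{2K}\Big)^2\le\frac{\bar r_t^2}9. \qquad\square
$$

### A.2 Proof of Proposition 2

We show by induction that $\bar r_t\le3d_0$ and $d_t\le\sqrt3\,d_0$. Both hold at $t=0$. If they hold at $t$, then $\rho_t\le7\bar r_td_0$, so the right side of (2) is at most
$$
d_0^2+\Big(\frac13+\frac{14}{50}\Big)\bar r_td_0\le d_0^2+\frac23\bar r_td_0\le3d_0^2. \tag{10}
$$
Thus $d_{t+1}\le\sqrt3\,d_0$. Lemma 1(b) gives
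$$
\|x_{t+1}-x_\star\|\le d_t+\bar r_t/12\le(\sqrt3+\tfrac14)d_0\le2d_0 .
$$
Both new points are within $2d_0$ of $x_\star$, so $\bar r_{t+1}\le3d_0$, which completes the induction. Part 1 follows because $\hat x_t$ and $\hat z_t$ are convex combinations of iterates. Part 3 follows from (2) and (10).

For part 2, Lemma 1(b) gives $\|y_{t+1}-x_0\|\le\frac76\bar r_t$, and so
$$
d_0^2-d_{t+1}^2\le2d_0(d_0-d_{t+1})\le\tfrac73\bar r_td_0 .
$$
Combining Lemma 1(a), (2) and (10), we get
$$
\frac{\bar r_t\alpha_t^2\Delta_t}{\Gamma_t}\le\frac{2W_t\Delta_t}{\Gamma_t}\le d_0^2-d_{t+1}^2+\tfrac23\bar r_td_0\le3\bar r_td_0. \qquad\square
$$

### A.3 Proof of Proposition 3

We have $\hat x_t-\hat z_t=(\omega_t/W_t)(x_{t+1}-y_t)$. Smoothness and Lemma 1(a) therefore give $h_t\le2\beta\|x_{t+1}-y_t\|$. By part 3 of Proposition 2, $\sum_{t<T}h_t^2\le12\beta^2d_0^2$. Also $h_t\le2TL$ for $t<T$. This proves the first claim.

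Let $\Gamma=\Gamma_{T-1}$. By (1),
$$
\Gamma\le c\big(\sqrt S+\sqrt{M_{T-1}}\big)\le c(\sqrt S+\nu)+c\max_{t<T}\alpha_t\|\nabla f(\hat z_t)\| .
$$
The last term is at most $cLT$. If $\beta<\infty$, we also have $\|\nabla f(\hat x_t)\|^2\le2\beta\Delta_t$, since a gradient step of size $1/\beta$ cannot take $f$ below its minimum. Part 2 of Proposition 2 and the AM–GM inequality then give, for $t<T$,
$$
c\,\alpha_t\|\nabla f(\hat z_t)\|\le ch_t+c\sqrt{6\beta d_0\Gamma}\le4c\beta d_0+3c^2\beta d_0+\frac\Gamma2 .
$$
Move $\Gamma/2$ to the left and use $c\ge12$. Together, the two cases yield
$$
\Gamma\le2c(\sqrt S+\nu)+\min\{7c^2\beta d_0,\;cLT\}.
$$
Finally, $\Delta_\tau\le3d_0\Gamma/\alpha_\tau^2$ by part 2. Lemma 1(d) and $\bar r_T\le3d_0$ give $\alpha_\tau\ge T/(8\log_+(d_0/r_\epsilon))$, and (3) follows. $\square$

### A.4 Proof of Theorem 1

The choice (4) is admissible and $N_t=\nu=0$, so Propositions 2 and 3 apply. We have $S=\|\nabla f(x_0)\|^2+\sum_{t<T}h_t^2\le13B^2$. Since $d_0^2s\ge F^2$ and $d_0B\le T^{3/2}U$, we get $S/s\le13(TU/F)^3$. Hence $c=O(\Lambda^2)$, and the claim follows from (3). $\square$

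## B Proofs for Section 4

### B.1 Proof of Proposition 4

**Admissibility.** The sequences $S_{x,t}$ and $S_{y,t}$ interlace because $p_t$ is nondecreasing and $\tilde q_t+\bar Q_{t-1}\le\bar Q_t$. Since $\|g_t-\tilde g_t\|\le2\bar{\mathfrak b}_t$ and $\alpha_t\le t+1$,
$$
q_t\le\tilde q_t+2\alpha_t^2\|g_t-\tilde g_t\|^2\le\tilde q_t+p_t .
$$
Thus $S_{y,t}\ge s+Q_t$.

**Bounding $N_t$.** Let $\mathcal F_k$ be generated by the samples drawn before $g_k$, including $m_k$ and $\tilde g_k$. Set
$$
Z_k=\frac{K\omega_k}{2\rho_k\Gamma_k}\langle g_k-m_k,\,x_\star-x_{k+1}\rangle .
$$
Every quantity here except $g_k$ is $\mathcal F_k$-measurable, so
$$
N_t=\frac2K\sum_{k\le t}\rho_k\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big).
$$
Lemma 1(b) gives $\|x_{k+1}-x_\star\|\le d_0+2\bar r_k$, and hence $|Z_k|\le K\sqrt{q_k}/(2\Gamma_k)$. By Lemma 1(c), $\sum_kZ_k^2\le1/4$ almost surely. In particular, $|Z_k|\le1/2$.

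Apply Lemma 2 to $Z_k$ and to $-Z_k$. With probability at least $1-2e^{-\theta}$, all partial sums $Y_t=\sum_{k\le t}(Z_k-\mathbb E[Z_k\mid\mathcal F_k])$ satisfy $|Y_t|\le\theta+1/4\le2\theta$. Since $\rho_k$ is nondecreasing, summation by parts gives
$$
N_t=\frac2K\Big(\rho_tY_t-\sum_{k<t}(\rho_{k+1}-\rho_k)Y_k\Big)\le\frac{8\theta\rho_t}K=\frac{\rho_t}{50}.
$$

**The extra samples.** If $\mathfrak b_\star=0$, the second inequality in (7) is trivial. Otherwise let
$$
A_k=\min\{\|\xi_k\|^2/\mathfrak b_\star^2,1\},\qquad \tilde A_k=\min\{\|\tilde\xi_k\|^2/\mathfrak b_\star^2,1\}.
$$
Given the samples drawn before $\tilde g_k$, these two variables have the same law. So $(\tilde A_k-A_k)/2$ has conditional mean zero, absolute value at most $1/2$, and square at most $(\tilde A_k+A_k)/4$. By Lemma 2, with probability at least $1-e^{-\theta}$, for all $t$,
$$
\tfrac12\sum_{k\le t}(\tilde A_k-A_k)\le\theta+\tfrac14\sum_{k\le t}(\tilde A_k+A_k).
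$$
This rearranges to $\sum_{k\le t}\tilde A_k\le3\sum_{k\le t}A_k+4\theta$. Multiply by $\mathfrak b_\star^2$ and take a union bound. $\square$

### B.2 Proof of Theorem 2

Work on the event of Proposition 4, which has probability at least $1-\delta$ and does not depend on $T$. Proposition 2 gives the stability claims and places every query point within $2d_0$ of $x_\star$. Hence $\bar{\mathfrak b}_t$, $\|\xi_t\|$, $\|\tilde\xi_t\|$ and $\|\zeta_t\|$ are all at most $\mathfrak b_\star$. In particular, $\nu\le T\mathfrak b_\star$. It remains to bound $S$ and $c$ in (3).

**Bounding $S$.** By (5), $S\le s+8T^2\mathfrak b_\star^2+\sum_{t<T}(q_t+\tilde q_t)$. By (6) and $\|\nabla f(x_0)\|\le B$, we have $s\le2B^2+10\mathfrak b_\star^2$. For $t<T$, the triangle inequality gives
$$
q_t+\tilde q_t\le9h_t^2+9T^2\big(\|\xi_t\|^2+\|\tilde\xi_t\|^2+\|\zeta_t\|^2\big).
$$
The first claim of Proposition 3 now yields
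$$
S=O\Big(B^2+T^2\mathfrak b_\star^2+T^2\sum_{t<T}\big(\|\xi_t\|^2+\|\tilde\xi_t\|^2+\|\zeta_t\|^2\big)\Big). \tag{11}
$$
The truncation in (7) is inactive on our event, so $S=O(B^2+T^3V_{T-1}+\theta T^2\mathfrak b_\star^2)$. Substituting into (3) proves (8) with $c$ in place of $C$.

**Bounding $c$.** Suppose first that $d_0\mathfrak b_\star\ge TU$. Since $\|\hat x_\tau-x_\star\|\le2d_0$, we have $\Delta_\tau\le2U\le2d_0\mathfrak b_\star/T$, and (8) holds directly.

Otherwise, (11) gives
$$
d_0^2S=O(d_0^2B^2+T^3d_0^2\mathfrak b_\star^2)=O(T^5U^2).
$$
By (6), $2s\ge\|\nabla f(x_0)\|^2\ge F^2/d_0^2$. As $U\ge F$, it follows that $S/s=O((TU/F)^5)$. Therefore $c=400\theta\,\ell(S)^2=O(\theta\Lambda^2)=O(C)$. $\square$

## C Auxiliary lemmas

### C.1 Weights and step lengths

Versions of the following facts appear in [7, 10].

**Lemma 1.** *For admissible step sizes:*

- *(a) $1\le\alpha_t\le t+1$ and $\alpha_t\omega_t=\bar r_t\alpha_t^2\le2W_t$;*
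- *(b) $\|x_{t+1}-y_t\|\le\bar r_t/K$ and $\|y_{t+1}-y_t\|\le2\bar r_t/K$;*
- *(c) $\sum_tq_t/\Gamma_t^2\le1/K^2$;*
- *(d) $\alpha_\tau\ge T/\big(4\log(2\bar r_T/r_\epsilon)\big)$.*

*Proof.* (a) The first claim holds because $\bar r_t$ is nondecreasing. For the second, sum $\omega_k^2-\omega_{k-1}^2\le2\bar r_k\omega_k\le2\bar r_t\omega_k$ over $k\le t$ and divide by $\bar r_t$.

(b) Use $\gamma_t(z)\ge K\sqrt{M_t}\ge K\alpha_t\|m_t\|$, together with $\Gamma_t\ge K\sqrt{q_t}$ and $\alpha_t\|g_t\|\le\sqrt{M_t}+\sqrt{q_t}$.

(c) For $z\in[s+Q_{t-1},s+Q_t]$, we have $\Gamma_t^2\ge K^2z\ell(z)^2$. Thus
$$
\frac{q_t}{\Gamma_t^2}\le\frac1{K^2}\int_{s+Q_{t-1}}^{s+Q_t}\frac{dz}{z\ell(z)^2}.
$$
Sum over $t$ and apply (9).

(d) For $t<T$, the choice of $\tau$ gives $\omega_t/\bar r_{t+1}\le\omega_\tau/\bar r_{\tau+1}\le\alpha_\tau$. Hence $\omega_{t+1}=\omega_t+\bar r_{t+1}\ge(1+1/\alpha_\tau)\omega_t$. Iterating from $j=\lfloor T/2\rfloor$ to $T$,
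$$
\Big(1+\frac1{\alpha_\tau}\Big)^{T/2}\le\frac{\omega_T}{\omega_j}\le\frac{(T+1)\bar r_T}{(j+1)r_\epsilon}\le\frac{2\bar r_T}{r_\epsilon}.
$$
Take logarithms and use $\log(1+u)\ge u/2$ for $u\in[0,1]$. $\square$

### C.2 Concentration bound

The next lemma is a fixed-parameter form of the supermartingale in [5, 6], and its scalar inequality appears in [3]. We use Ville's inequality [12]: a nonnegative supermartingale that starts at $1$ ever reaches $e^\theta$ with probability at most $e^{-\theta}$.

**Lemma 2.** *Let $(\mathcal F_k)$ be a filtration, and let $Z_k$ be $\mathcal F_{k+1}$-measurable with $|Z_k|\le1/2$. For any $\theta>0$, with probability at least $1-e^{-\theta}$,*
$$
\sum_{k\le t}\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big)\le\theta+\sum_{k\le t}Z_k^2\qquad\text{for all }t.
$$

*Proof.* The function $\log(1+z)-z+z^2$ vanishes at $0$ and has derivative $z(1+2z)/(1+z)$. It is therefore nonnegative for $z\ge-1/2$. With $\mu_k=\mathbb E[Z_k\mid\mathcal F_k]$, this gives
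$$
\mathbb E\big[e^{Z_k-Z_k^2}\mid\mathcal F_k\big]\le1+\mu_k\le e^{\mu_k}.
$$
So $\exp\sum_{k<t}(Z_k-\mu_k-Z_k^2)$ is a nonnegative supermartingale starting at $1$, and Ville's inequality gives the claim. $\square$
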